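# The Number of Groundings Needed to Reconstruct a Directed Network under Generic Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a weighted, directed network of $n$ nodes driven by stationary noise with an unknown, positive definite matrix of cross-power spectral densities. The only experiment allowed is to ground a set of nodes, which leaves the noise statistics unchanged. The data are the output spectra at one frequency, without grounding and under each grounding. Let $\kappa(n)=\log_2 n+\frac12\log_2\log_2 n+O(1)$ be the least $k$ with $\binom{k}{\lfloor k/2\rfloor}\ge n$. For all large $n$, a fixed list of at most $\kappa(n)+1$ groundings determines every directed consensus network, at any nonzero frequency, for almost every noise spectrum. For a set of $n$ of density one, $\kappa(n)$ groundings suffice, and no shorter list ever does. The same bounds hold for unknown linear dynamics, provided that every node responds to the noise at every other node. For these networks and almost every noise, a list of groundings of between $2$ and $n/4$ nodes each succeeds if and only if it is completely separating. This is the condition known for randomized interventions.

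## I. Introduction

Many biological, physical and engineered networks can be observed only through their fluctuations. A correlation between two nodes may then come from an edge in either direction or from a disturbance that they share. Experiments are needed to tell these explanations apart. One of the simplest is *grounding*, or knockout, in which chosen nodes are held at zero. We ask how many groundings are needed when the correlations of the disturbances are unknown.

Nabi-Abdolyousefi and Mesbahi [1] used node knockout to identify undirected consensus networks. Shahrampour and Preciado [2], [3] recovered directed networks from output spectra at one frequency. Their method uses $n$ single-node groundings, known node dynamics, and uncorrelated noises with a common unknown spectrum. Passive methods based on Wiener filtering [4], [5] or spectral factorization [6] also require the noises at different nodes to be uncorrelated. For generic Ornstein–Uhlenbeck models, where the noise is white, Salehkaleybar [7] gave conditions under which one intervention per strongly connected component determines the parameters up to scale.

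Other methods inject signals into the network, either known inputs [8] or uncorrelated random shifts [9]. Closest to our question is the work of Hyttinen, Eberhardt and Hoyer [10], [11] on linear models with feedback and correlated disturbances. They replace the selected variables by independent random signals, which are observed. Their *pair condition* asks that, for each ordered pair of nodes, some experiment select the first and not the second. It is sufficient for identification, and necessary in the worst case. The smallest such family has $\kappa(n)$ members [12]. Their reconstruction regresses the free nodes on the injected signals, so it does not apply to grounding.

We show that, for generic noise, the injected signals can be dispensed with. Assume that the noise spectrum is positive definite and the same in all experiments, and that the ungrounded network is also observed. Our results are as follows.

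- For large $n$, the number of groundings needed to identify every consensus network, for almost every noise, is $\kappa(n)$ or $\kappa(n)+1$. It is $\kappa(n)$ for a set of $n$ of density one. No sparsity, connectivity or genericity of the weights is assumed (Theorem 17).
- The same count holds for unknown linear dynamics when every node responds to the noise at every other node. For such networks, almost every noise, and grounded sets of size between $2$ and $n/4$, the pair condition is necessary and sufficient. The reconstruction is explicit (Theorem 13).
- For grounded sets of size at most $n/4$ and randomly perturbed noise, inverse-polynomial accuracy in the spectra suffices, under explicit bounds on the model (Theorem 19).

Some noise spectra must be excluded, since for them even all possible groundings fail (Remark 18).

Section II describes the model. Section III.A proves the lower bound, and Section III.B constructs the experiments. Sections III.C and III.D treat general and consensus dynamics, and Section III.E treats inexact spectra. Section IV concludes.

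## II. Preliminaries & Problem Description

Let $V=\{1,\dots,n\}$, with $n\ge4$. We write $\mathbf j$ for the imaginary unit, $\mathbf e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The submatrix of $M$ with rows $R$ and columns $F$ is $M_{RF}$. Submatrices are taken before inverses and conjugate transposes.

A consensus network obeys

$$\dot y(t)=-Ly(t)+w(t),\tag{1}$$

where $L$ is the Laplacian of a directed graph with nonnegative weights, so that $L\mathbf 1=0$. A general linear network obeys

$$y_i=\sum_{l\ne i}G_{il}\,y_l+w_i,\tag{2}$$

where the $G_{il}$ are unknown linear time-invariant filters. In both cases $w$ is wide-sense stationary.

Fix a frequency $\omega\ne0$, and let $W$ be the spectral density matrix of $w$ at $\omega$. Both systems take the form $Ay=w$, with $A=\mathbf j\omega I+L$ or $A=I-G(\mathbf j\omega)$. A *model* is a pair $(A,W)$ of complex $n\times n$ matrices subject to two assumptions.

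**A1.** Every principal submatrix of $A$ is invertible.

**A2.** $W$ is Hermitian positive definite and is the same in all experiments.

For consensus networks, (A1) follows from strict diagonal dominance.

**Definition 1 (Grounding).** Grounding $S\subset V$ forces $y_i\equiv0$ for $i\in S$. The remaining nodes $F=V\setminus S$ keep their equations, and their spectral density matrix is

$$\Phi^S=A_{FF}^{-1}W_{FF}A_{FF}^{-*}.\tag{3}$$

We write $\Phi=\Phi^\emptyset$ for the ungrounded spectrum.

For (2), measuring (3) presupposes that the experiment has a stationary response. For (1), the consensus value drifts, and (3) is understood as the spectral density of $\dot y_F$ divided by $\omega^2$.

Rescaling the equations changes nothing observable. We therefore call $(A,W)$ and $(\Lambda A,\Lambda W\Lambda^*)$ *equivalent* when $\Lambda$ is diagonal and invertible. Each class has one member with unit diagonal, which gives $G(\mathbf j\omega)$. It has at most one consensus member, because such a member satisfies $A\mathbf 1=\mathbf j\omega\mathbf 1$.

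The general model also allows hidden nodes that are neither measured nor grounded. Eliminating them replaces $A$ by a Schur complement and adds shared terms to the noise. The object to be recovered is then the network induced on the measured nodes, as in [8].

**Definition 2 (Design).** A design is a list $S_1,\dots,S_k$ of nonempty proper subsets of $V$, with complements $F_a$. The *label* of node $j$ is $I_j=\{a:j\in S_a\}$. The design is *completely separating* if $I_j\not\subseteq I_i$ for all $i\ne j$. Two nodes are *grounded together* if some $S_a$ contains both.

Complete separation is the pair condition of [10]. By Sperner's theorem, the least size of a completely separating design is [12]

$$\kappa(n)=\min\Big\{k:\binom{k}{\lfloor k/2\rfloor}\ge n\Big\}.$$

**Definition 3 (Identification).** The data of a design are $\Phi,\Phi^{S_1},\dots,\Phi^{S_k}$. The design *identifies* a model if every model with the same data is equivalent to it. It identifies a model *among consensus models* if this holds for all competitors of the form (1).

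"Almost every $W$" refers to Lebesgue measure on the Hermitian positive definite matrices. The exceptional set may depend on $A$. The competing model is never assumed to be generic.

**Problem 4.** Determine which designs identify a network, and how few groundings they can have.

## III. Main Results

Throughout, we put

$$H=A^{-1},\qquad Q=W^{-1},\qquad B=QA.$$

Passing to an equivalent model rescales the rows of $B$. The following lemma expresses the data in terms of $B$. When $W$ is a multiple of the identity and $S$ is one node, the diagonal of (5) is the reconstruction formula of [2].

**Lemma 5.** Every model satisfies

$$H=\Phi B^*,\qquad Q=B\Phi B^*.\tag{4}$$

Moreover, for every grounded set $S$ with complement $F$,

$$\Delta_S:=(\Phi^{-1})_{FF}-(\Phi^S)^{-1}=B_{SF}^*\,Q_{SS}^{-1}B_{SF}.\tag{5}$$

In particular, $\Delta_S$ and $B_{SF}$ have the same row space.

*Proof.* Equation (4) follows from $\Phi=HWH^*$. By block inversion, $Q-Q_{VS}Q_{SS}^{-1}Q_{SV}$ equals $W_{FF}^{-1}$ on $F\times F$ and vanishes elsewhere. Multiply this identity by $A_{VF}^*$ on the left and $A_{VF}$ on the right. Since $\Phi^{-1}=A^*QA$ and $Q_{SV}A_{VF}=B_{SF}$, we obtain (5). The last statement holds because $Q_{SS}$ is positive definite. ∎

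By (4), it is enough to find $B$ up to row scaling. We will find its off-diagonal entries by linear algebra, and then its diagonal from quadratic equations.

### A. Necessity of Complete Separation

The next result adapts the necessity argument of [10] to grounding and to consensus dynamics.

**Theorem 6.** A design that is not completely separating identifies no model. It also fails, for every $W$, to identify the complete graph with unit weights among consensus models.

*Proof.* Suppose that $I_j\subseteq I_i$ with $i\ne j$. Then $j$ is free in every experiment in which $i$ is free. Let $E$ be an invertible matrix that differs from the identity only at $(i,i)$ and $(i,j)$, and put

$$A'=EA,\qquad W'=EWE^*.$$

In every experiment $E_{FS}=0$. Hence $A'_{FF}=E_{FF}A_{FF}$ and $W'_{FF}=E_{FF}W_{FF}E_{FF}^*$, so (3) is unchanged.

For the first statement, take $E=I+c\,\mathbf e_i\mathbf e_j^T$ with $c\ne0$ small enough to preserve (A1). The new model is inequivalent because $E$ is not diagonal.

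For the second, $L=nI-\mathbf 1\mathbf 1^T$. Take

$$E=I+\frac{c}{\mathbf j\omega+n}\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^T,\qquad c>0.$$

Then $A'=A+c\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^T$. This is the consensus network in which the edge from $j$ to $i$ has weight $1+c$. ∎

The last matrix $E$ is a stable filter, so the two consensus networks agree at all frequencies. Choosing the groundings adaptively does not help either, since the argument applies to the list eventually chosen.

### B. Recovery of the Off-Diagonal Entries

**Definition 7 (Resolving Design).** A design *resolves* $B\in\mathbb C^{n\times n}$ if the following hold.

**R1.** Every $B_{S_aF_a}$ has full row rank.

**R2.** For every $j$, if a row vector $b\in\mathbb C^{V\setminus\{j\}}$ has $b_{F_a}$ in the row space of $B_{S_aF_a}$ for all $a\in I_j$, then $b$ is a multiple of $B_{j,V\setminus\{j\}}$.

The design is *resolving* if it resolves every $B$ outside the zero set of some nonzero complex polynomial.

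By Lemma 5, both conditions can be checked from the data. When they hold, a linear system gives the off-diagonal part of each row of $B$ up to scale.

**Lemma 8.** Every completely separating design whose sets have at most $n/4$ nodes is resolving.

*Proof.* Each union $R=S_a\cup S_{a'}$ has at most $n/2$ nodes. Outside the zero set of a product of minors, all the matrices $B_{R,V\setminus R}$ therefore have full row rank. The case $a=a'$ is (R1).

Let $b$ be as in (R2). For $a\in I_j$, write $b_{F_a}=(c^aB)_{F_a}$, where the row vector $c^a$ is supported on $S_a$. For $a,a'\in I_j$, the vector $c^a-c^{a'}$ is supported on $R$, and $(c^a-c^{a'})B$ vanishes outside $R$. Hence $c^a=c^{a'}$.

This common vector is supported on $\bigcap_{a\in I_j}S_a=\{j\}$. The sets $F_a$ with $a\in I_j$ cover $V\setminus\{j\}$, so (R2) follows. ∎

To approach $\kappa(n)$, nearly half of the nodes must be grounded at once. Comparing two experiments is then not enough, and we use all the experiments that ground a given node together. The proof counts dimensions, a method familiar from phase retrieval [13].

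**Lemma 9.** Let $k\ge22$, $m=\lfloor(k-3)/2\rfloor$ and $k^5\le n\le\binom km$. There is a resolving design of $k$ sets, each with at least six nodes.

*Proof. Step 1: the design.* Assign to the nodes $n$ distinct $m$-subsets of $\{1,\dots,k\}$ as labels, uniformly at random. The resulting design is completely separating.

A *pattern* prescribes some elements that a label must contain and some that it must omit. There are $3^k$ patterns. By Hoeffding's inequality for sampling without replacement [14], the number of labels matching a given pattern differs from its mean by more than $u$ with probability at most $2e^{-2u^2/n}$. Since $2\cdot3^ke^{-2k}<1$, we can fix an assignment for which all these deviations are at most

$$\sqrt{kn}\le n/k^2.$$

Put $\theta=m/k$, so that $1-2\theta\ge3/k$. Each $|S_a|$ is within $n/k^2$ of $\theta n$, and so lies between $6$ and $n/2$. Thus (R1) holds outside a hypersurface.

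*Step 2: the matrices violating (R2).* Fix $j$. Given $b$ as in (R2), let $C\in\mathbb C^{I_j\times V}$ have the rows $c^a$ defined in the proof of Lemma 8. Then:

1. for every $i$, column $i$ of $C$ vanishes on $I_j\setminus I_i$;
2. for every $l\ne j$, the vector $CB\mathbf e_l$ is constant on $I_j\setminus I_l$.

Let $U\subseteq\mathbb C^{I_j}$ be spanned by $\mathbf 1$ and the columns of $C$, and write $\dim U=d+1$. If $d=0$, every column is constant. Property 1 then makes all columns other than $j$ zero, so $b$ is a multiple of $B_{j,V\setminus\{j\}}$. A violation of (R2) therefore has $1\le d\le m-1$.

Let $r_i$ be the dimension of the restriction of $U$ to the coordinates $I_j\setminus I_i$, so that $r_j=0$. Fix $d$ and the numbers $r_i$, for which there are finitely many choices. The corresponding triples $(U,C,B)$ form a constructible set, whose complex dimension we bound in three stages.

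- The subspace $U$ contains $\mathbf 1$, so it has at most $d(m-1-d)$ parameters.
- Given $U$, property 1 places column $i$ of $C$ in a space of dimension $d+1-r_i$.
- Given $U$ and $C$, property 2 imposes exactly $r_l-1$ independent linear conditions on column $l$ of $B$, for each $l\ne j$.

The dimension is thus at most

$$n^2+d(m-1-d)-1-\sum_{i\in V}(2r_i-d-2).$$

It is enough to prove that, for every such $U$,

$$\sum_{i\in V}(2r_i-d-2)\ge k^2.\tag{6}$$

The matrices $B$ violating (R2) then form a set of dimension less than $n^2$, which lies in a hypersurface.

*Step 3: proof of (6).* Regard each $a\in I_j$ as a coordinate functional on $U$. These functionals span the dual of $U$, and none is zero because $\mathbf 1\in U$. The number $r_i$ is the rank of those in $I_j\setminus I_i$.

Choose a basis $D\subseteq I_j$, and list the other elements as $a_1,\dots,a_s$, where $s=m-1-d$. For each $t\le s$, choose $\beta_t\in D$ such that replacing $\beta_t$ by $a_t$ gives another basis. Let $E_t$ be the pattern

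$$\text{contains }\beta_t,a_1,\dots,a_{t-1}\text{ and omits }a_t.$$

These patterns are mutually exclusive. If $I_i$ matches $E_t$, then $(D\setminus I_i)\cup\{a_t\}$ is an independent subset of $I_j\setminus I_i$. Hence

$$r_i\ge|D\setminus I_i|+\sum_{t=1}^s\mathbb 1\{I_i\text{ matches }E_t\}.$$

Let $\pi_t$ be the probability that a uniform $m$-subset contains $t$ specified elements. Then $\pi_1=\theta$ and $\pi_t\le2^{-t}$. The pattern $E_t$ has probability $\pi_t-\pi_{t+1}$, so these probabilities sum to $\theta-\pi_{m-d}$. Summing the last inequality over $i$ involves $m$ pattern counts, and Step 1 gives

$$\sum_i r_i\ge n\big[(d+1)(1-\theta)+\theta-2^{d-m}\big]-\frac{mn}{k^2}.$$

Using $1-2\theta\ge3/k$ and $2m\le k$, we obtain

$$\sum_i(2r_i-d-2)\ge n\Big[\frac{3d}{k}-2^{1+d-m}\Big]-\frac nk.$$

The bracket is concave in $d$. For $k\ge22$ we have $2^{m-2}\ge k$ and $3m\ge k+5$, so it is at least $2/k$ at both $d=1$ and $d=m-1$. The sum is therefore at least $n/k\ge k^4$, which proves (6). ∎

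### C. Identification of General Dynamics

Only the diagonal of $B$ remains to be found. Primes will denote the quantities of a competing model.

**Lemma 10.** Suppose that a design resolves $B$ and that $(A',W')$ has the same data as $(A,W)$. After passing to an equivalent competitor, $B'=B+T$ with $T=\operatorname{diag}(t_1,\dots,t_n)$. Moreover,

$$t_jH_{jl}+\bar t_l\,\overline{H_{lj}}+t_j\bar t_l\,\Phi_{jl}=0\tag{7}$$

whenever $j=l$ or $j$ and $l$ are grounded together.

*Proof.* Condition (R2) implies that every node is grounded at least once. By Lemma 5, $B'_{S_aF_a}$ has the same row space as $B_{S_aF_a}$, and hence has full row rank. By (R2), the off-diagonal part of each row of $B'$ is a multiple of that of $B$, and by full rank the multiplier is nonzero. Rescaling gives $B'=B+T$.

Now (5) and (R1) give $Q'_{SS}=Q_{SS}$ for every set $S$ of the design. By (4),

$$Q'-Q=TH+H^*T^*+T\Phi T^*,$$

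and the $(j,l)$ entry of this matrix is the left side of (7). ∎

Three nodes already make (7) overdetermined. For distinct $j,l,l'$, consider the Hermitian matrices supported on

$$(j,j),\ (l,l),\ (l',l'),\ (j,l),\ (l,j),\ (j,l'),\ (l',j).$$

They form a real space of dimension seven. The requirement

$$\operatorname{tr}\big[Y(HD^*+DH^*)\big]=0\quad\text{for every complex diagonal }D\tag{8}$$

involves only three entries of $D$, so it imposes at most six real linear conditions on $Y$. Choose a solution $Y_{jll'}$ of unit Frobenius norm, as a measurable function of the block of $H$ on $\{j,l,l'\}$.

**Definition 11.** A model is *nondegenerate* for a design if the design resolves $B$ and $\operatorname{tr}(Y_{jll'}\Phi)\ne0$ for all distinct $j,l,l'$.

**Lemma 12.** Fix a resolving design.

(a) For every $A$ satisfying (A1), the model is nondegenerate for almost every $W$. For every $W$, it is nondegenerate for almost every $A\in\mathbb C^{n\times n}$.

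(b) In a nondegenerate model, let $j,l,l'$ be distinct, with $j$ grounded together with each of $l$ and $l'$. Then every solution of (7) has $t_jt_lt_{l'}=0$.

*Proof.* (a) Let $P$ be the polynomial in Definition 7, and first fix $A$. The polynomial $Q\mapsto P(QA)$ is nonzero. A real basis of the Hermitian matrices is a complex basis of $\mathbb C^{n\times n}$, so its restriction to Hermitian matrices is also nonzero. Its zero set is null, and inversion preserves null sets. Also, $\operatorname{tr}(Y\Phi)=\operatorname{tr}(H^*YHW)$ is a nonzero linear function of $W$.

Now fix $W$. The polynomial $A\mapsto P(QA)$ is nonzero, and (A1) holds almost everywhere. Put $J=\{j,l,l'\}$ and $F=V\setminus J$, and fix $H_{JJ}$, which fixes $Y$. As a real polynomial in $X=H_{JF}$, the function $\operatorname{tr}(YHWH^*)$ has the nonzero quadratic part $\operatorname{tr}(Y_{JJ}XW_{FF}X^*)$. By Fubini's theorem it is nonzero for almost every $H$, and hence for almost every $A$.

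(b) Suppose that all three numbers are nonzero, and let $D$ be diagonal with $D_{pp}=1/t_p$ for $p\in\{j,l,l'\}$. Dividing the $(p,q)$ equation of (7) by $t_p\bar t_q$ shows that $\Phi=-(HD^*+DH^*)$ at the seven positions above. Then (8) gives $\operatorname{tr}(Y_{jll'}\Phi)=0$, a contradiction. ∎

Call $A$ *fully coupled* if $H$ has no zero entry, that is, if every node responds to the noise at every other node. This does not require a dense graph. It holds for almost all edge gains on any strongly connected graph.

**Theorem 13.** Consider a resolving design in which every node is grounded together with at least two others. It identifies $(A,W)$:

(i) for every fully coupled $A$ and almost every $W$;

(ii) for every $W$ and almost every $A$.

In particular, a design whose sets have between $2$ and $n/4$ nodes has properties (i) and (ii) if it is completely separating. Otherwise it identifies no model.

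*Proof.* By Lemma 12(a), it is enough to treat a fully coupled, nondegenerate model. Apply Lemma 10 to a competitor, and suppose that $t_j\ne0$. Let $l$ and $l'$ be two other nodes grounded together with $j$. If $t_l=0$, then (7) gives $H_{jl}=0$. Hence $t_l\ne0$, and likewise $t_{l'}\ne0$, contradicting Lemma 12(b). Thus $T=0$, and the models coincide by (4).

A completely separating design with the stated set sizes is resolving by Lemma 8. Each node $j$ is grounded together with some $l$, and a set containing $j$ but not $l$ supplies a second such node. The converse is Theorem 6. ∎

For a fully coupled, nondegenerate model, the proof gives a reconstruction with polynomially many arithmetic operations.

1. Form the matrices $\Delta_S$ and solve the linear system in (R2) for each row. This gives $B$, in some row scaling, except for its diagonal.
2. Compute the blocks $Q_{SS}$ from (5).
3. Use $Q=B\Phi B^*$. Its $(j,j)$ entry places $B_{jj}$ on a known circle. If $l$ is grounded together with $j$, its $(j,l)$ entry relates $B_{jj}$ to $\overline{B_{ll}}$ by a known Möbius map, which is invertible because $H_{jl}H_{lj}\ne0$. Two such nodes thus place $B_{jj}$ on two further circles or lines. By the proof of Lemma 12(b), the three curves have exactly one common point.
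4. Return $A=(\Phi B^*)^{-1}$ and $W=A\Phi A^*$.

**Remark 14.** The proof of Theorem 13 uses only the following consequence of full coupling:

**(C)** Every node $j$ is grounded together with two other nodes $l,l'$ such that $H_{jl}H_{jl'}\ne0$.

For $n\ge64$, split $V$ into nine nearly equal blocks, and add the 36 unions of two blocks to a resolving design. The added sets have at most $n/4$ nodes, the design remains resolving, and any two nodes are now grounded together. Condition (C) then asks only for two nonzero off-diagonal entries in each row of $H$.

Even without (C), the proof of Lemma 10 now gives $Q'=Q$. By (5), for every network and almost every noise, these data determine the spectrum under every possible grounding.

**Remark 15.** For general dynamics, single-node groundings are not enough. The $(j,j)$ equation of (7) has a circle of solutions through $t_j=0$. Through (4), each small solution defines a model with the same spectra under all single-node groundings. This model is inequivalent to the original when $t_j\ne0$ and row $j$ of $B$ has a nonzero off-diagonal entry.

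If node $j$ has no incoming edge, the same circle solves all of (7), and no design distinguishes these models. Some coupling hypothesis is therefore necessary in Theorem 13(i).

### D. Directed Laplacian Identification

For consensus dynamics, the form of $A$ makes the coupling hypothesis unnecessary.

**Theorem 16.** Consider a resolving design in which some set has at least six nodes. For every directed Laplacian $L$, every $\omega\ne0$ and almost every $W$, it identifies $(\mathbf j\omega I+L,W)$ among consensus models.

*Proof.* We may assume that the model is nondegenerate. Let a competitor have Laplacian $L'$, and put $H'=(\mathbf j\omega I+L')^{-1}$. Lemma 10 and (4) give

$$H'\Lambda=H+\Phi T^*\tag{9}$$

for an invertible diagonal $\Lambda$. Let $J=\{j:t_j\ne0\}$ and $q=|J|$. If $q=0$, the models are equivalent and hence equal. By Lemma 12(b), $J$ contains at most two nodes of any grounded set, so $q\le n-4$. We show that each such nonempty $J$ can occur only for a null set of $W$.

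For $l\notin J$, equation (9) gives

$$(L'-L)H\mathbf e_l=(\Lambda_{ll}-1)\mathbf e_l.$$

Row $i$ of $L'-L$ therefore annihilates $H\mathbf e_l$ for all $l\notin J\cup\{i\}$. It also annihilates $\mathbf 1=\mathbf j\omega H\mathbf 1$. These vectors are linearly independent, so the row lies in a complex subspace of dimension $|J\cup\{i\}|-1$. The real vectors in that subspace form a real space of at most the same dimension.

Summing over $i$, we find that $L'$ lies in a real affine space of dimension at most $q(n-1)$. This space depends only on $L$, $\omega$ and $J$.

For $j\in J$, equation (9) expresses $\Phi\mathbf e_j$ as a complex linear combination of $H'\mathbf e_j$ and $H\mathbf e_j$. The columns $\Phi_{VJ}$ thus lie in the image of a fixed smooth map of at most

$$q(n-1)+4q=q(n+3)$$

real parameters. The corresponding columns of a general Hermitian matrix range over a real space of dimension $q(2n-q)\ge q(n+4)$. Hence $\Phi$ lies in a null set, and so does $W=A\Phi A^*$. ∎

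We can now answer the second part of Problem 4. Put

$$\kappa^+(n)=\min\Big\{k\ge3:\binom{k}{\lfloor(k-3)/2\rfloor}\ge n\Big\}.$$

**Theorem 17.** For all sufficiently large $n$, one design with $\kappa^+(n)$ groundings has the following properties.

(i) It identifies every consensus network among consensus models, at every $\omega\ne0$, for almost every $W$.

(ii) It identifies every fully coupled network for almost every $W$.

(iii) For every $W$, it identifies almost every network.

No design with fewer than $\kappa(n)$ groundings has any of these properties. Moreover, $\kappa^+(n)\le\kappa(n)+1$ for large $n$, and $\kappa^+(n)=\kappa(n)$ for all but $O(x/\log x)$ integers $n\le x$.

*Proof.* Let $N_k=\binom{k}{\lfloor k/2\rfloor}$ and $M_k=\binom{k}{\lfloor(k-3)/2\rfloor}$. The ratio $M_k/N_k$ equals $\frac{h}{h+2}$ when $k=2h+1$, and $\frac{h(h-1)}{(h+1)(h+2)}$ when $k=2h$. In both cases it is at least $1-8/k$.

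Since $N_{k+1}\ge\frac32N_k$, we have $M_{k+1}\ge N_k$ for large $k$, and so $\kappa^+(n)\le\kappa(n)+1$ for large $n$. The two functions differ only on the intervals $(M_k,N_k]$. These have length at most $8N_k/k$, and $N_k$ grows geometrically, so they contain $O(x/\log x)$ integers up to $x$.

For large $n$, the number $k=\kappa^+(n)$ satisfies $k\ge22$ and $k^5\le n$. Lemma 9 supplies a design, and Theorems 16 and 13 give (i)–(iii). A design with fewer than $\kappa(n)$ sets is not completely separating, so Theorem 6 excludes each property. ∎

The threshold in Lemma 9 is large, but Lemma 8 is effective at moderate sizes. Label $n=1820$ nodes by the four-element subsets of $\{1,\dots,16\}$. Each grounded set then has $455=n/4$ nodes. These 16 groundings have properties (i)–(iii), while the lower bound is 14.

**Remark 18.** The exceptional noise spectra cannot be removed. If $A+A^*$ is positive definite and $W=A+A^*$, then

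$$\Phi^S=A_{FF}^{-1}+A_{FF}^{-*}.$$

No grounding distinguishes $A$ from $A^*$, in which every edge is reversed.

For a consensus example, take a single edge from node 2 to node 1, of weight $a$ or $a'$. Put $g=a/(\mathbf j\omega+a)$ and $g'=a'/(\mathbf j\omega+a')$. Choose the two noises so that, in both models, $\Phi$ is the identity except for $\Phi_{12}=\overline{\Phi_{21}}=(g+g')/2$. When node 2 is grounded and node 1 is free, the latter has spectrum $1-|\Phi_{12}|^2+|g-g'|^2/4$ in both models. All other spectral entries of free nodes are those of $\Phi$.

### E. Reconstruction from Inexact Spectra

Generic uniqueness leaves open the possibility that exponential precision is needed. We exclude this for the designs of Lemma 8, in the sense of smoothed analysis [15].

Call a model *$K$-bounded* if $A$ has unit diagonal and the operator norms of $A$, $W$, $W^{-1}$ and every $A_{FF}^{-1}$ are at most $K$.

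**Theorem 19.** There is an absolute constant $c$ with the following property. Consider a completely separating design of $k$ sets, each with at most $n/4$ nodes. Let $A$ satisfy (C) with $|H_{jl}|,|H_{jl'}|\ge1/K$. Let the $n^2$ real coordinates of $W$ be independent, with densities at most $K$, and suppose that $(A,W)$ is always $K$-bounded.

For $0<\delta<1$, with probability at least $1-\delta$, the following holds for all $\varepsilon>0$. Every $K$-bounded model whose $k+1$ spectral matrices are within $\varepsilon$ of the true ones in operator norm satisfies

$$\|A'-A\|\le(knK/\delta)^c\sqrt\varepsilon.$$

For example, $W$ may be any fixed positive definite matrix with small independent uniform perturbations. The 36 sets of Remark 14, together with a smallest completely separating family inside each block, give an admissible design with $k=O(\log n)$.

*Proof.* Put $N=knK/\delta$. Write $u\lesssim v$ if $u\le N^{c'}v$ for an absolute constant $c'$, and write $O(\varepsilon)$ for a quantity of norm $\lesssim\varepsilon$.

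*Step 1: quantitative nondegeneracy.* Let $R=S_a\cup S_{a'}$ and $F=V\setminus R$. From $QW=I$ we obtain

$$B_{RF}=Q_{RR}\,X\,W_{FF}^{-1}A_{FF},\qquad X=A_{RF}A_{FF}^{-1}W_{FF}-W_{RF}.$$

Thus the least singular values satisfy $\sigma_{\min}(B_{RF})\ge K^{-3}\sigma_{\min}(X)$. Given $W_{FF}$, the entries of $X$ are independent, with planar densities at most $K^2$.

If $\sigma_{\min}(X)\le\gamma$, some row is within $\sqrt n\,\gamma$ of the span of the others. Condition on those others and choose a unit vector orthogonal to them. It has a coordinate of modulus at least $n^{-1/2}$. Given the rest of the row, the corresponding entry is confined to a disc of radius $n\gamma$. Hence

$$\Pr\{\sigma_{\min}(X)\le\gamma\}\le\pi n^3K^2\gamma^2.$$

Next, $\operatorname{tr}(Y\Phi)=\operatorname{tr}(H^*YHW)$ is linear in the coordinates of $W$. The Frobenius norm of $H^*YH$ is at least $K^{-2}$, so one coefficient has modulus at least $1/(nK^2)$. Therefore

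$$\Pr\{|\operatorname{tr}(Y\Phi)|\le\gamma\}\le2nK^3\gamma.$$

Take a union bound over the at most $k^2$ sets $R$ and the $n$ triples in (C). With probability at least $1-\delta$, all of them satisfy

$$\sigma_{\min}(B_{R,V\setminus R})\gtrsim1,\qquad|\operatorname{tr}(Y\Phi)|\gtrsim1.\tag{10}$$

*Step 2: the off-diagonal entries.* Since $\|A'-A\|\le2K$, we may assume that $\varepsilon$ is smaller than any fixed power of $1/N$. Boundedness gives $\Delta'_S=\Delta_S+O(\varepsilon)$ for every set $S$ of the design, with complement $F$. By (5), (10) and Weyl's inequality, $\sigma_{\min}(B'_{SF})\gtrsim1$.

Multiply the relation between $\Delta'_S$ and $\Delta_S$ by the Moore–Penrose inverse of $(B'_{SF})^*$, and then by $Q'_{SS}$. This gives

$$B'_{SF}=C_SB_{SF}+O(\varepsilon)$$

for some matrix $C_S$. If $j\in S_a\cap S_{a'}$, comparison on $F_a\cap F_{a'}$ and (10) show that the $j$th rows of $C_{S_a}$ and $C_{S_{a'}}$, extended by zeros, differ by $O(\varepsilon)$. By complete separation, these rows all equal $\lambda_j\mathbf e_j^T+O(\varepsilon)$ for some $\lambda_j$.

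The upper and lower bounds on the singular values give $1\lesssim|\lambda_j|\lesssim1$. After rescaling the competitor,

$$B'=B+T+O(\varepsilon),$$

where $T$ is diagonal and $\|T\|\lesssim1$. Now (5) and (10) give $Q'_{SS}=Q_{SS}+O(\varepsilon)$, so (7) holds with error $O(\varepsilon)$.

*Step 3: the diagonal.* Let $j,l,l'$ be a triple from (C). Since $|H_{jl}|\ge1/K$, the approximate equation (7) gives $|t_j|\lesssim|t_l|+\varepsilon$, and likewise for $l'$. Hence either $|t_j|\lesssim\varepsilon$, or both $|t_l|$ and $|t_{l'}|$ are $\gtrsim|t_j|$. In the second case, the division in Lemma 12(b) gives

$$1\lesssim|\operatorname{tr}(Y_{jll'}\Phi)|\lesssim\varepsilon/|t_j|^2.$$

In either case $|t_j|\lesssim\sqrt\varepsilon$. By (4), $H'=H+O(\sqrt\varepsilon)$. Inverting and restoring the unit diagonal proves the claim. ∎

## IV. Conclusions

For almost every correlated noise spectrum, grounding achieves what was known for randomized interventions. Given the ungrounded spectrum and large $n$, the number of groundings needed for all consensus networks, or for all fully coupled linear networks, is within one of $\kappa(n)$. It equals $\kappa(n)$ for a set of $n$ of density one. For fully coupled networks and grounded sets of between $2$ and $n/4$ nodes, complete separation is the exact criterion.

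We have not determined whether the extra grounding is needed for the remaining values of $n$, or whether the designs of Lemma 9 satisfy a bound like that of Theorem 19.
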